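# Time Scales of Stochastic Compositional Gradient Descent: Exact Conditions for Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic compositional gradient descent (SCGD) minimizes a composition of two expected-value functions. It uses a stepsize $\alpha_k$ for the decision variable and a stepsize $\beta_k$ for a running estimate of the inner expectation. On convex problems its iterates are known to converge when $\beta_k/\alpha_k$ grows fast enough. We ask how far apart the two time scales have to be, and we answer exactly when $\beta_k$ and $\alpha_k/\beta_k$ are nonincreasing. In finite dimension, the iterates converge almost surely on all convex problems if and only if $\sum_k\alpha_k\sqrt{\beta_k}<\infty$ and $\lim_k\beta_k/\alpha_k>L_fC_g$. Here $L_f$ is the smoothness constant of the outer function and $C_g$ bounds the squared inner gradients. Thus a single time scale suffices for the unmodified algorithm, even when the inner function is nonsmooth. In Hilbert space no constant ratio suffices. There the exact condition on the ratio, for weak convergence, is $\sum_k\alpha_k(\alpha_k/\beta_k)^2/t_k<\infty$, where $t_k=1+\sum_{j<k}\alpha_j$. For $\alpha_k=k^{-a}$ with $2/3<a<1$, a separation $\beta_k/\alpha_k=(\log k)^\gamma$ is therefore enough if and only if $\gamma>1/2$.

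## 1 Introduction

Many stochastic algorithms run two recursions at once. A fast recursion estimates a quantity that a slow recursion needs, and the analysis lets the ratio of their speeds tend to infinity. This separation has a cost, since it forces either a slower main iteration or a noisier estimate. In this paper we determine how much of it is needed in stochastic composition optimization.

Consider the problem

$$\min_{x\in\mathcal X}\big\{F(x)=f(g(x))\big\},\qquad f(y)=\mathbf E[f_v(y)],\quad g(x)=\mathbf E[g_w(x)], \tag{1}$$

where $\mathcal X$ is a closed convex subset of a separable real Hilbert space $\mathcal H$ and $g$ takes values in $\Re^m$. The objective $F$ is convex, but $f$ and $g$ need not be, and $g$ may be nonsmooth. The usual setting is $\mathcal H=\Re^n$. Infinite dimension arises in nonparametric estimation, and it also shows which guarantees can hold uniformly in $n$.

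Wang, Fang and Liu [17] analyzed the *basic SCGD* for problem (1); see Algorithm 1 below. They proved that its iterates converge almost surely to an optimal solution if $\sum\alpha_k=\sum\beta_k=\infty$ and

$$\sum_k\Big(\alpha_k^2+\beta_k^2+\frac{\alpha_k^2}{\beta_k}\Big)<\infty \tag{2}$$

[17, Theorem 5(a)]. They regard the use of two different stepsizes as the key to convergence. For $\alpha_k=k^{-a}$ and $\beta_k=k^{-b}$, condition (2) requires $\beta_k/\alpha_k$ to grow faster than $k^{1-a}$. It also excludes the pair $(a,b)=(3/4,1/2)$ that optimizes their rate bound. This leads to our question: *for exactly which stepsizes do the iterates of SCGD converge on every convex problem?*

Write

$$\kappa_k=\frac{\alpha_k}{\beta_k},\qquad t_k=1+\sum_{j<k}\alpha_j,\qquad \Lambda=L_fC_g,$$

where $L_f$ and $C_g$ are defined in Assumption 1. The answer involves a noise condition, a ratio condition and a separation condition:

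$$\textbf{(N)}\ \ \sum_k\alpha_k\sqrt{\beta_k}<\infty,\qquad\quad \textbf{(R)}\ \ \lim_k\kappa_k<\frac1\Lambda,\qquad\quad \textbf{(S)}\ \ \sum_k\frac{\alpha_k\kappa_k^2}{t_k}<\infty .$$

Informally, the estimate of $g(x_k)$ has two errors. The first is noise of order $\sqrt{\beta_k}$, and (N) makes its total effect finite. The second is a lag, whose effect is about $\kappa_k$ times the distance traveled. In finite dimension, (R) makes the denoised trajectory have finite length. In Hilbert space, the distances traveled in the windows $2^j\le t_k<2^{j+1}$ are only square summable. The values of $\kappa_k$ on these windows must then be square summable too, which is (S).

**Related Works** The basic SCGD goes back to Ermoliev [8], and it is an instance of two-time-scale stochastic approximation (Borkar [2]). Yang, Wang and Fang [18] extended the almost sure convergence result of [17] to several levels, with a separate time scale for each.

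Single-time-scale methods have since been obtained by changing the algorithm. Ghadimi, Ruszczyński and Wang [10] average the gradients, and Chen, Sun and Yin [4] correct the estimate of $g$. Ruszczyński [15] does both, and proves for nonsmooth problems on a compact set that every accumulation point is stationary. Closest to our question is the work of Chen, Sun and Yin [5], who analyze the uncorrected iteration with stepsizes of the same order and bound the average squared gradient when $f$ and $g$ are smooth. Zhang and Lan [19] and Jiang et al. [11] bound the optimality gap of other methods, under layerwise convexity and under smoothness, respectively. These results do not give convergence of the iterates when the solution is not unique. For gradient descent-ascent, a critical finite stepsize ratio is known to govern local stability (Fiez and Ratliff [9]). We know of no earlier necessary and sufficient condition for SCGD.

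Our proofs borrow several ideas. Comparing a stochastic trajectory with a proximal one is a familiar device; see [1] for a recent use. The time-weighted energy estimate in Section 2 follows the one of Brézis [3] for gradient flows. The length bound in Section 3 is related to the theory of self-contracted curves [12, 6, 16, 7]. Its last step, which uses a finite net of directions, is adapted from [6, 7]. An inductive argument for curves in normed spaces appears in [16].

**Scope of Work** We study the basic SCGD without modification, under the moment assumptions of [17]. We assume neither bounded iterates nor a unique solution. The contributions are the following.

- Under (N) and (S), the iterates converge weakly with probability 1 in every dimension (Theorem 4).

- Under (N) and (R), they converge with probability 1 in every finite dimension (Theorem 6). The critical ratio $\Lambda$ does not depend on the dimension.

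- These conditions are necessary, including the strict inequality in (R) (Theorem 11). In all our counterexamples $m=2$, the outer function is convex and deterministic, and the algorithm receives the exact Jacobian of $g$ at every iterate.

Table 1: Conditions for almost sure convergence of the iterates on convex problems

| | Noise | Time scales | Status |
|---|---|---|---|
| Wang, Fang and Liu [17] | $\sum(\alpha_k^2+\beta_k^2)<\infty$ | $\sum\alpha_k\kappa_k<\infty$ | sufficient |
| Hilbert space (weak convergence) | $\sum\alpha_k\sqrt{\beta_k}<\infty$ | $\sum\alpha_k\kappa_k^2/t_k<\infty$ | necessary and sufficient |
| Finite dimension | $\sum\alpha_k\sqrt{\beta_k}<\infty$ | $\lim\kappa_k<1/(L_fC_g)$ | necessary and sufficient |

Section 2 derives the basic estimates and treats arbitrary dimension. Section 3 treats finite dimension. Section 4 gives the counterexamples and the resulting characterization.

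**Notations** We write $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|$ for vector and operator norms, and $\Pi_{\mathcal X}$ for the projection on $\mathcal X$. The function $\Phi$ equals $F$ on $\mathcal X$ and $+\infty$ elsewhere, and $\partial\Phi$ is its subdifferential. The optimal value is $F^*$. We denote by $\mathcal F_k$ the $\sigma$-algebra generated by the samples drawn before iteration $k$.

## 2 Convergence in Arbitrary Dimension

We first recall the algorithm. The sample $\widetilde\nabla g_w(x)$ is a linear map from $\Re^m$ to $\mathcal H$.

**Algorithm 1** Basic SCGD [17]

**Input:** $x_0\in\mathcal X$, $y_0\in\Re^m$, stepsizes $\{\alpha_k\},\{\beta_k\}$. For $k=0,1,\dots$, draw $(w_k,v_k)$ and set

$$y_{k+1}=(1-\beta_k)y_k+\beta_kg_{w_k}(x_k),\qquad x_{k+1}=\Pi_{\mathcal X}\big\{x_k-\alpha_k\widetilde\nabla g_{w_k}(x_k)\nabla f_{v_k}(y_{k+1})\big\}.$$

### 2.1 Preliminaries

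**Assumption 1** *There are positive constants $C_g,C_f,V_g,L_f$ such that the following hold.*

*(i) $F$ is convex and continuous on $\mathcal X$, and problem (1) has an optimal solution.*

*(ii) The pairs $(w_k,v_k)$ are independent copies of $(w,v)$, and for all $x\in\mathcal X$,*
$$\mathbf E[g_w(x)]=g(x),\qquad \mathbf E\big[\widetilde\nabla g_w(x)\nabla f_v(g(x))\big]\in\partial\Phi(x).$$

*(iii) For all $x,\bar x\in\mathcal X$,*
$$\|g(x)-g(\bar x)\|^2\le C_g\|x-\bar x\|^2,\qquad \mathbf E\|\widetilde\nabla g_w(x)\|^2\le C_g,\qquad \mathbf E\|g_w(x)-g(x)\|^2\le V_g.$$

*(iv) With probability 1, $\nabla f_v$ is $L_f$-Lipschitz and $\mathbf E[\|\nabla f_v(y)\|^2\mid w]\le C_f$ for all $y$.*

These are the hypotheses of [17, Theorem 5(a)], with some conditioning dropped and with the Lipschitz constant of $g$ normalized as in Eq. (7) of that paper.

**Assumption 2** *The stepsizes lie in $(0,1)$, $\sum_k\alpha_k=\infty$, and the sequences $\{\beta_k\}$ and $\{\kappa_k\}$ are nonincreasing.*

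We use two classical facts, the first in a special case.

**Lemma 1** *(a) (Robbins and Siegmund [14]) Let $A_k,B_k\ge0$ be adapted and let $\epsilon_k\ge 0$ be summable constants. If $\mathbf E[A_{k+1}\mid\mathcal F_k]\le A_k-B_k+\epsilon_k$, then with probability 1, $A_k$ converges and $\sum B_k<\infty$.*

*(b) (Opial [13]) Let $S\subset\mathcal H$ be nonempty. If $\|u_k-x\|$ converges for every $x\in S$ and every weak cluster point of $\{u_k\}$ lies in $S$, then $u_k$ converges weakly to a point of $S$.*

Since $\alpha_k/t_k\ge\log(t_{k+1}/t_k)$, we have $\sum\alpha_k/t_k=\infty$. Hence (S) implies $\kappa_k\to0$, and so it implies (R). For the rest of this subsection we assume Assumptions 1 and 2, (N) and (R). Note that $\sum\alpha_k^2\le\kappa_0\sum\alpha_k\sqrt{\beta_k}<\infty$.

Fix $c$ with $\Lambda<c<\lim\beta_k/\alpha_k$. Because $c>\Lambda$, there is $\mu>0$ such that

$$\omega^2-2\Lambda\omega r+\Lambda cr^2\ge4\mu(\omega^2+r^2)\qquad\forall\,\omega,r\in\Re. \tag{3}$$

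We may condition on the state at a fixed late iteration and relabel. This shifts $t_k$ by a constant and does not affect (S). We therefore assume that

$$c\alpha_k\le\beta_k,\qquad \Lambda(1+c^2)\alpha_k\le\mu\qquad\text{for all }k. \tag{4}$$

The iterates themselves can have infinite length, because of noise and nonsmoothness. We replace them by a proximal sequence that receives the same bias and is gently pulled toward them.

**Lemma 2** *There are deterministic nonincreasing numbers $\sigma_k>0$ with $\sum\alpha_k\sigma_k<\infty$, and random sequences $u_k\in\mathcal X$, $p_k\in\mathcal H$, $\delta_k\ge0$, such that with probability 1:*

*(i) $\|x_k-u_k\|\to0$.*

*(ii) $q_k:=p_k-(u_{k+1}-u_k)/\alpha_k\in\partial\Phi(u_{k+1})$.*

*(iii) $\|p_k\|\le\Lambda\rho_k+\delta_k$, where $\rho_0=0$ and $\rho_{k+1}=(1-\beta_k)\rho_k+\|u_{k+1}-u_k\|$.*

*(iv) $\sum_k\alpha_k\delta_k^2/\sigma_k<\infty$.*

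*Proof.* Let $G_k=\widetilde\nabla g_{w_k}(x_k)\nabla f_{v_k}(y_{k+1})$. Conditioning first on $w_k$ gives $\mathbf E[\|G_k\|^2\mid\mathcal F_k]\le C_fC_g$. Write $\mathbf E[G_k\mid\mathcal F_k]=s_k+b_k$, where $s_k\in\partial\Phi(x_k)$ is the vector in Assumption 1(ii). By the Cauchy–Schwarz inequality,

$$\|b_k\|\le L_f\sqrt{C_g}\,\big(\|y_k-g(x_k)\|+\beta_k\sqrt{V_g}\big). \tag{5}$$

Set $u_0=x_0$, and define

$$d_k=x_k-u_k,\qquad p_k=d_k-b_k,\qquad u_{k+1}=\operatorname*{argmin}_u\Big\{\Phi(u)+\frac{\|u-u_k-\alpha_kp_k\|^2}{2\alpha_k}\Big\}.$$

Then (ii) holds, and $u_{k+1}$ is $\mathcal F_k$-measurable.

(i) Put $\Delta=x_k-u_{k+1}$. Since $u_{k+1}\in\mathcal X$ and the projection is nonexpansive,
$$\mathbf E[\|d_{k+1}\|^2\mid\mathcal F_k]\le\|\Delta\|^2-2\alpha_k\langle s_k+b_k,\Delta\rangle+\alpha_k^2C_fC_g.$$
By (ii), $(1-\alpha_k)d_k=\Delta-\alpha_k(q_k+b_k)$, so that
$$\|\Delta\|^2\le(1-\alpha_k)^2\|d_k\|^2+2\alpha_k\langle q_k+b_k,\Delta\rangle.$$
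Monotonicity of $\partial\Phi$ gives $\langle s_k-q_k,\Delta\rangle\ge0$. Hence

$$\mathbf E[\|d_{k+1}\|^2\mid\mathcal F_k]\le(1-\alpha_k)\|d_k\|^2+\alpha_k^2C_fC_g. \tag{6}$$

By Lemma 1(a), $\|d_k\|$ converges and $\sum\alpha_k\|d_k\|^2<\infty$. The limit is therefore zero.

(iii) Let $\bar y_0=g(u_0)$ and $\bar y_{k+1}=(1-\beta_k)\bar y_k+\beta_kg(u_k)$. Then
$$\bar y_{k+1}-g(u_{k+1})=(1-\beta_k)(\bar y_k-g(u_k))+g(u_k)-g(u_{k+1}),$$
so $\|\bar y_k-g(u_k)\|\le\sqrt{C_g}\,\rho_k$ by induction. With $e_k=y_k-\bar y_k$, Eq. (5) yields (iii) for
$$\delta_k=(1+\Lambda)\|d_k\|+L_f\sqrt{C_g}\,\big(\|e_k\|+\beta_k\sqrt{V_g}\big).$$

(iv) Let $c_0=\min\{1,c\}/4$, $\sigma_0=\sqrt{\beta_0}$, and $\sigma_{k+1}=(1-c_0\alpha_k)\sigma_k+c_0\alpha_k\sqrt{\beta_k}$. By induction $\sigma_k\ge\sqrt{\beta_k}$, so $\sigma_k$ is nonincreasing. Summing the recursion and using (N) gives $\sum\alpha_k\sigma_k<\infty$. By Eq. (4),

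$$\sigma_{k+1}^2\ge\big(1-\tfrac12\min\{\alpha_k,\beta_k\}\big)\sigma_k^2,\qquad c\alpha_k\le\beta_k\le\sigma_k^2. \tag{7}$$

Eqs. (6) and (7) give $\mathbf E\|d_k\|^2\le K_1\sigma_k^2$ by induction, with $K_1=2C_fC_g/c$. Next, unbiasedness of $g_w$ and convexity of $\|\cdot\|^2$ give
$$\mathbf E\|e_{k+1}\|^2\le(1-\beta_k)\mathbf E\|e_k\|^2+\beta_kC_g\mathbf E\|d_k\|^2+\beta_k^2V_g.$$
The same induction gives $\mathbf E\|e_k\|^2\le K_2\sigma_k^2$, with $K_2=\max\{2(C_gK_1+V_g),\|e_0\|^2/\sigma_0^2\}$. Thus $\mathbf E[\delta_k^2]=\mathcal O(\sigma_k^2)$, and the series in (iv) has finite expectation. ∎

From here on we fix a trajectory on which Lemma 2 holds. The products $t_k\sigma_k$ are bounded by $\sigma_0+\sum_j\alpha_j\sigma_j$. This bound, part (iv) and the Cauchy–Schwarz inequality imply

$$\sum_kt_k\alpha_k\delta_k^2<\infty,\qquad\sum_k\alpha_k\delta_k<\infty. \tag{8}$$

We now represent the lag by one extra coordinate. Define

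$$\omega_k=\frac{\|u_{k+1}-u_k\|}{\alpha_k},\qquad r_0=0,\quad r_{k+1}=r_k+\alpha_k(\omega_k-cr_k),\qquad m_k=\sqrt{\omega_k^2+r_k^2+\delta_k^2}.$$

By Eq. (4), $r_k\ge\rho_k\ge0$. On $\mathcal H\times\Re$ let

$$W(u,r)=\Phi(u)-F^*+\tfrac\Lambda2r^2,\qquad z_k=(u_k,r_k),\qquad\zeta_k=(q_k,\Lambda r_{k+1}).$$

The function $W$ is convex and nonnegative, and $\zeta_k\in\partial W(z_{k+1})$.

**Lemma 3** *There is a constant $K$ such that $\|\zeta_k\|\le Km_k$, $\|z_{k+1}-z_k\|\le K\alpha_km_k$, and*

$$W(z_k)-W(z_{k+1})\ge\langle\zeta_k,z_k-z_{k+1}\rangle\ge\alpha_k\big(2\mu m_k^2-K\delta_k^2\big). \tag{9}$$

*Proof.* The two norm bounds follow from the definitions and from $\|q_k\|\le\omega_k+\Lambda r_k+\delta_k$. The first inequality in (9) is the subgradient inequality. For the second, Lemma 2(ii)–(iii) gives

$$\begin{aligned}
\alpha_k^{-1}\langle\zeta_k,z_k-z_{k+1}\rangle
&\ge\omega_k^2-(\Lambda r_k+\delta_k)\omega_k-\Lambda r_{k+1}(\omega_k-cr_k)\\
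&=\omega_k^2-2\Lambda\omega_kr_k+\Lambda cr_k^2-\delta_k\omega_k-\Lambda\alpha_k(\omega_k-cr_k)^2\\
&\ge2\mu(\omega_k^2+r_k^2)-\delta_k^2/(4\mu).
\end{aligned}$$

The last line uses Eqs. (3) and (4) and $\delta_k\omega_k\le\mu\omega_k^2+\delta_k^2/(4\mu)$. ∎

### 2.2 Almost Sure Convergence

**Theorem 4 (Almost Sure Convergence in Arbitrary Dimension)** *Let Assumptions 1 and 2 hold, together with (N) and (S). Then with probability 1, $x_k$ converges weakly to an optimal solution of problem (1).*

*Proof.* Fix an optimal solution $x^*$ and put
$$R_N=\|u_0-x^*\|+\sum_{k<N}\alpha_k\|p_k\|,\qquad S_N=\sum_{k<N}t_k\alpha_km_k^2.$$
We bound each of these quantities by the other. Below, $C$ and $C'$ may depend on the trajectory but not on $N$.

Since $u_k+\alpha_kp_k=u_{k+1}+\alpha_kq_k$ and $q_k\in\partial\Phi(u_{k+1})$,

$$\|u_{k+1}-x^*\|^2+2\alpha_k\big(F(u_{k+1})-F^*\big)\le\big(\|u_k-x^*\|+\alpha_k\|p_k\|\big)^2. \tag{10}$$

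Thus $\|u_k-x^*\|\le R_k$, and the right side of (10) is at most $\|u_k-x^*\|^2+R_{k+1}^2-R_k^2$. Summing and using $r_{k+1}^2\le2m_k^2$, we get

$$\sum_{k<N}\alpha_kW(z_{k+1})\le\tfrac12R_N^2+\Lambda\sum_{k<N}\alpha_km_k^2. \tag{11}$$

Multiplying Eq. (9) by $t_k$ and summing by parts gives
$$2\mu S_N\le W(z_0)+\sum_{k<N}\alpha_kW(z_{k+1})+K\sum_kt_k\alpha_k\delta_k^2.$$
We have $\Lambda\le\mu t_k$ for all but finitely many $k$. Eqs. (8) and (11) therefore give

$$\mu S_N\le\tfrac12R_N^2+C. \tag{12}$$

For the reverse bound, the recursion for $\rho_k$ and the monotonicity of $\kappa_k$ give
$$\alpha_k\rho_k=\kappa_k(\rho_k-\rho_{k+1}+\alpha_k\omega_k)\le\kappa_k\rho_k-\kappa_{k+1}\rho_{k+1}+\kappa_k\alpha_km_k.$$
Hence $\sum_{k<N}\alpha_k\rho_k\le\sum_{k<N}\kappa_k\alpha_km_k$. By (S) we can choose $k_1$ with $\Lambda^2\sum_{k\ge k_1}\alpha_k\kappa_k^2/t_k\le\mu/2$. We apply Lemma 2(iii), Eq. (8), and the Cauchy–Schwarz inequality for the terms $k\ge k_1$. This yields
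$$R_N\le C'+\sqrt{\mu S_N/2}.$$
Substituting in Eq. (12) gives $\mu S_N/2\le C+C'^2$. So both $S_N$ and $R_N$ are bounded.

In particular $\sum\alpha_k\|p_k\|<\infty$. By Eq. (10), $\|u_k-x\|$ converges for every optimal solution $x$. By Eqs. (8) and (9), $W(z_k)$ converges, and by Eq. (11) its limit is zero. Since $\Phi$ is weakly lower semicontinuous, every weak cluster point of $\{u_k\}$ is optimal. Lemma 1(b) and Lemma 2(i) finish the proof. ∎

## 3 A Single Time Scale in Finite Dimension

When $\kappa_k$ does not tend to zero, the bias caused by the lag is comparable to the motion itself, and the preceding argument fails. We show instead that $\{z_k\}$ has finite length.

### 3.1 A Length Bound with Exceptional Steps

Consider a path in which most points are well separated from the convex hull of the later points. Noise destroys this separation at some steps, so we must allow exceptions.

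**Lemma 5** *For every integer $d\ge0$ and every $\theta>0$ there is a constant $C(d,\theta)$ with the following property. Let $z^*,z_0,\dots,z_N\in\Re^d$, let $\ell_k=\|z_{k+1}-z_k\|$, and let $\mathcal E\subset\{0,\dots,N-1\}$. Suppose that*

$$\operatorname{dist}\big(z_k,\operatorname{conv}\{z_{k+1},\dots,z_N,z^*\}\big)\ge\theta\ell_k\qquad\text{for all }k<N,\ k\notin\mathcal E. \tag{13}$$

*Then*
$$\sum_{k<N}\ell_k\le C(d,\theta)\Big(\|z_0-z^*\|+\sum_{k\in\mathcal E}\ell_k\Big).$$

*Proof.* We use induction on $d$. The case $d=0$ is trivial. Let $\mathcal K_j=\operatorname{conv}\{z_j,\dots,z_N,z^*\}$ and $T[i,j]=\sum_{i\le k<j}\ell_k$. Let $B[i,j]$ be the same sum restricted to $\mathcal E$. Put
$$M=1+\frac{4C(d-1,\theta/4)}{\theta},\qquad M'=\Big(1+\frac1\theta\Big)(M+1),\qquad A=8M'+1.$$

*Step 1: Near a long segment, one dimension can be removed.* Suppose that $\mathcal K_j$ contains a segment with midpoint $p$ and half-length $R>0$. Suppose also that $i\le j$, $\|z_i-p\|\le R/4$ and $T[i,j]\le R/4$. We claim that

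$$T[i,j]\le M\big(\|z_i-p\|+B[i,j]\big). \tag{14}$$

After a similarity transformation, $p=0$ and the segment is $\{0\}\times[-1,1]\subset\Re^{d-1}\times\Re$. For $i\le k\le j$ write $z_k=(\xi_k,h_k)$, and note that $\|z_k\|\le1/2$. Set
$$\lambda_k=1-2T[i,k]\in[1/2,1],\qquad\tilde z_k=\lambda_k\xi_k.$$
Then $\|\tilde z_{k+1}-\tilde z_k\|\le2\ell_k$.

Let $i\le k<l\le j$ and $\nu=\lambda_l/\lambda_k$. We have $|h_k-h_l|\le T[k,l]\le(1-\nu)/2$. Hence $h_k=\nu h_l+(1-\nu)s$ for some $s\in[-1,1]$, and
$$(\nu\xi_l,h_k)=\nu z_l+(1-\nu)(0,s)\in\mathcal K_{k+1}.$$
Also $(0,h_k)\in\mathcal K_{k+1}$. These points have the same last coordinate as $z_k$. So for $k\notin\mathcal E$,
$$\operatorname{dist}\big(\tilde z_k,\operatorname{conv}\{\tilde z_{k+1},\dots,\tilde z_j,0\}\big)\ge\lambda_k\operatorname{dist}(z_k,\mathcal K_{k+1})\ge\theta\ell_k/2.$$
Thus $\tilde z_i,\dots,\tilde z_j$ satisfy (13) in $\Re^{d-1}$, with constant $\theta/4$ and with $0$ in place of $z^*$. By induction, the length of this path is at most $C(d-1,\theta/4)(\|z_i\|+2B[i,j])$. The last display also gives $\ell_k\le(2/\theta)\|\tilde z_{k+1}-\tilde z_k\|$ for $k\notin\mathcal E$. This proves (14).

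*Step 2: Clean points are far from the middle of later segments.* Call $k<N$ *clean* if $B[k,j]\le T[k,j]/(2M')$ for all $j>k$. Scanning from the left, we cover the other indices by disjoint intervals $[k,j)$ on which this inequality fails. Their steps therefore have total length at most $2M'B[0,N]$.

We claim that if $k$ is clean, $j>k$, $b\in\mathcal K_j$, and $p$ lies on the segment $[z_j,b]$, then

$$\min\{\|z_j-z_k\|,\|b-z_k\|\}\le A\|p-z_k\|. \tag{15}$$

Put $\delta=\|p-z_k\|$, and let $R$ be the left side of (15) minus $\delta$. We may assume $R>4\delta$. Then $[z_j,b]$ contains a segment with midpoint $p$ and half-length $R$, and $T[k,j]\ge R$. Let $l\in[k,j)$ be the last index with $T[k,l]\le R/4$. Step 1 gives $T[k,l]\le M(\delta+B[k,l])$.

If $l\in\mathcal E$, then $\ell_l\le B[k,l+1]$. Otherwise, since $p\in\mathcal K_{l+1}$, we have $\theta\ell_l\le\|z_l-p\|\le\delta+T[k,l]$. In both cases,
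$$T[k,l+1]\le M'\big(\delta+B[k,l+1]\big).$$
Because $k$ is clean, it follows that $R/4<T[k,l+1]\le2M'\delta$. This proves (15).

*Step 3: From a clean point, the later points lie in a pointed cone.* Let $k$ be clean with $\ell_k>0$. Taking $j=k+1$ in the definition shows that $k\notin\mathcal E$. Choose $b_1,\dots,b_s$ from the list $z_{k+1},\dots,z_N,z^*$, in that order, and choose weights $\pi_i>0$. Put $V_i=\sum_{l\ge i}\pi_l(b_l-z_k)$.

For $i<s$, apply (15) to the segment from $b_i$ to the weighted mean of $b_{i+1},\dots,b_s$. Take for $p$ the weighted mean of $b_i,\dots,b_s$. We obtain
$$\min\{\pi_i\|b_i-z_k\|,\|V_{i+1}\|\}\le A\|V_i\|.$$
Since $V_i=\pi_i(b_i-z_k)+V_{i+1}$, both numbers in the minimum are at most $(A+1)\|V_i\|$. Iterating gives
$$\sum_i\pi_i\|b_i-z_k\|\le s(A+1)^s\|V_1\|.$$

Consider the unit vectors $(b-z_k)/\|b-z_k\|$, for $b\ne z_k$ in the list. By Carathéodory's theorem and the last inequality, their convex hull has distance at least $2\eta$ from the origin, where $2\eta=(d+1)^{-1}(A+1)^{-d-1}$. Fix a finite $\eta$-net $U$ of the unit sphere. Separating this hull from the origin and rounding the normal to $U$, we find $e(k)\in U$ with

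$$\langle e(k),z_k-b\rangle\ge\eta\|z_k-b\|\ge\eta\theta\ell_k\qquad\forall\,b\in\{z_{k+1},\dots,z_N,z^*\}. \tag{16}$$

*Step 4: Summation.* Group the clean indices with $\ell_k>0$ by the value of $e(k)$. Within a group, apply (16) with $b$ equal to the next point of the group, or to $z^*$ for its last point. The inequalities telescope. So the steps of a group whose first index is $k'$ have total length at most
$$\frac{\|z_{k'}-z^*\|}{\eta\theta}\le\frac{\|z_0-z^*\|+T[0,k']}{\eta\theta}.$$
Every step of positive length before $k'$ is either not clean or in a group that starts earlier. Taking the groups in order of their first indices, we conclude that
$$T[0,N]\le\Big(1+\frac1{\eta\theta}\Big)^{|U|}\big(\|z_0-z^*\|+2M'B[0,N]\big).\qquad∎$$

### 3.2 Almost Sure Convergence

**Theorem 6 (Almost Sure Convergence in Finite Dimension)** *Let $\mathcal H=\Re^n$, and let Assumptions 1 and 2 hold, together with (N) and (R). Then with probability 1, $x_k$ converges to an optimal solution of problem (1).*

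*Proof.* We use the sequences of Section 2.1. Put $a_k=\alpha_k(K\delta_k^2-\mu m_k^2)$, and let
$$\mathcal E=\Big\{k:\ \sum_{i=k}^{j-1}a_i>0\ \text{ for some }j>k\Big\}.$$

We first show that the steps in $\mathcal E$ have finite total length. Take the least $k\in\mathcal E$ and the least $j$ for which the sum is positive, then repeat from $j$. This covers $\mathcal E$ by disjoint intervals $[k,j)$. By the minimality of $j$, every sum $\sum_{i=l}^{j-1}a_i$ with $k\le l<j$ is positive. Since $1/\sigma_i$ is nondecreasing, summation by parts gives $\sum_{i=k}^{j-1}a_i/\sigma_i>0$. Adding over the intervals and using Lemma 2(iv), we get
$$\mu\sum_{i\in\mathcal E}\frac{\alpha_im_i^2}{\sigma_i}\le K\sum_i\frac{\alpha_i\delta_i^2}{\sigma_i}<\infty.$$
As $\sum\alpha_i\sigma_i<\infty$, the Cauchy–Schwarz inequality gives $\sum_{i\in\mathcal E}\alpha_im_i<\infty$. By Lemma 3, $\sum_{i\in\mathcal E}\|z_{i+1}-z_i\|<\infty$.

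Now let $k\notin\mathcal E$ and $j>k$. Since $\zeta_k\in\partial W(z_{k+1})$, Eq. (9) gives

$$\langle\zeta_k,z_k-z_j\rangle\ge\langle\zeta_k,z_k-z_{k+1}\rangle+W(z_{k+1})-W(z_j)\ge\sum_{i=k}^{j-1}(\mu\alpha_im_i^2-a_i)\ge\mu\alpha_km_k^2.$$

Let $z^*=(x^*,0)$, where $x^*$ is optimal. This point minimizes $W$, so $\langle\zeta_k,z_{k+1}-z^*\rangle\ge0$. The case $j=k+1$ then gives $\langle\zeta_k,z_k-z^*\rangle\ge\mu\alpha_km_k^2$ as well. By the norm bounds in Lemma 3,
$$\operatorname{dist}\big(z_k,\operatorname{conv}\{z^*,z_{k+1},z_{k+2},\dots\}\big)\ge\frac{\mu\alpha_km_k}{K}\ge\frac{\mu}{K^2}\|z_{k+1}-z_k\|.$$

We apply Lemma 5 with $d=n+1$ and let $N\to\infty$. It shows that $\{z_k\}$ has finite length. Hence $\sum\alpha_k\omega_k<\infty$, and $u_k$ converges to some $\bar u$.

The recursion for $r_k$ gives $c\sum\alpha_kr_k\le\sum\alpha_k\omega_k$. With Eq. (8), this shows that $\sum\alpha_k\|q_k\|<\infty$. So $q_k\to0$ along a subsequence. The graph of $\partial\Phi$ is closed, hence $0\in\partial\Phi(\bar u)$. Finally, $x_k\to\bar u$ by Lemma 2(i). ∎

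## 4 Necessity of the Stepsize Conditions

We give one example for each of (R), (N) and (S). Fix $\Lambda>0$. An *instance* is a problem satisfying Assumption 1 with $L_fC_g\le\Lambda$, together with an initial point.

### 4.1 The Critical Ratio

In the first example $g(x)$ moves on a circle, and the lagging estimate pushes it forward.

**Proposition 7** *Let the stepsizes lie in $(0,1)$, with $\beta_k$ nonincreasing, $\sum\beta_k=\infty$ and $\sum\alpha_k^2<\infty$. If $\beta_k\le\Lambda\alpha_k$ for all large $k$, there is a noiseless instance with $\mathcal H=\Re$ on which $x_k\to\infty$.*

*Proof.* Identify $\Re^2$ with $\mathbb C$. Let $\mathcal X=\Re$ and $g(x)=e^{ix}$. Let $f(y)=\Lambda|y|^2/2$ for $|y|\le1$, and $f(y)=\Lambda(|y|-1/2)$ otherwise. Then $F$ is constant, $C_g=1$ and $L_f=\Lambda$.

Start from $x_0=0$ and $y_0=e^{-i\epsilon}$. Put $\tau_k=\Lambda\alpha_k$ and $Z_k=\overline{y_{k+1}}\,e^{ix_k}=P_k+iQ_k$, so that $|Z_k|\le1$. The algorithm reads
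$$x_{k+1}=x_k+\tau_kQ_k,\qquad Z_{k+1}=(1-\beta_{k+1})Z_ke^{i\tau_kQ_k}+\beta_{k+1}.$$
Taking imaginary parts gives

$$Q_{k+1}=(1-\beta_{k+1})(1+\tau_kP_k+\chi_k)Q_k,\qquad|\chi_k|\le\big(\tau_k^2/2+\tau_k^3/6\big)Q_k^2. \tag{17}$$

The factor multiplying $Q_k$ is positive whenever $\tau_k\le1/2$. For the finitely many other $k$, it is positive if $\epsilon$ is small, because $Z_k\equiv1$ when $\epsilon=0$. Since $Q_0=(1-\beta_0)\sin\epsilon$, we can choose $\epsilon>0$ so that all $Q_k$ are positive. Then $x_k$ is increasing.

Suppose that $x_k$ is bounded, so that $\sum\tau_kQ_k<\infty$. The numbers $D_k=|Z_k-1|$ satisfy $D_{k+1}\le(1-\beta_{k+1})D_k+\tau_kQ_k$. Hence $\sum\beta_{k+1}D_k<\infty$ and $D_k\to0$. For large $k$ we have $\tau_kP_k\ge\beta_{k+1}(1-D_k)$, and Eq. (17) gives
$$Q_{k+1}\ge\big(1-\beta_{k+1}D_k-2\tau_k^2\big)Q_k.$$
It follows that $\inf_kQ_k>0$. Since $\sum\tau_k=\infty$, this contradicts $\sum\tau_kQ_k<\infty$. ∎

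### 4.2 The Noise Condition

The other two examples share one construction. Write $x=(s,\xi)$, where $s\in\Re$ and $\xi$ lies in $\Re$ or $\ell^2$. Let $\mathcal X=\{\|\xi\|\le1\}$ and $F(x)=\frac12\langle\xi,D\xi\rangle$, where $D$ is diagonal with entries in $(0,1]$. The optimal solutions form the line $\xi=0$.

Let $h$ be an $8$-Lipschitz real function on $\mathcal H$. Let $\varphi\colon\Re\to\Re$ be convex, with $|\varphi'|\le1$ and with $\varphi'$ being $1$-Lipschitz. For a bounded centered scalar noise $w$, set
$$f(y^1,y^2)=y^1+\epsilon\varphi(y^2),\qquad g_w(x)=\big(F(x)-\epsilon\varphi(h(x)),\ h(x)+w\big),\qquad\epsilon=\min\{1,\Lambda/145\}.$$
Then $f\circ g=F$. We use exact Jacobians, replacing $\nabla h$ by $0$ at any point where it does not exist. Assumption 1 holds with $L_f=\epsilon$ and $C_g=9^2+8^2=145$. Writing $y_k$ for the second coordinate of the estimate, the algorithm becomes

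$$\begin{aligned}
y_{k+1}&=(1-\beta_k)y_k+\beta_k\big(h(x_k)+w_k\big),\\
x_{k+1}&=\Pi_{\mathcal X}\Big\{x_k-\alpha_k\nabla F(x_k)-\epsilon\alpha_k\big[\varphi'(y_{k+1})-\varphi'(h(x_k))\big]\nabla h(x_k)\Big\}.
\end{aligned} \tag{18}$$

The next lemma lets us prescribe $\nabla h$ at the iterates.

**Lemma 8** *Let every point of $\mathcal Z\subset\mathcal H$ be isolated in $\mathcal Z$, and let $\|\nu_z\|\le M$ for $z\in\mathcal Z$. There is an everywhere differentiable, $2M$-Lipschitz function $\psi$ with $\psi(z)=0$ and $\nabla\psi(z)=\nu_z$ for all $z\in\mathcal Z$.*

*Proof.* Choose disjoint open balls with centers $z\in\mathcal Z$ and radii $d_z\le1$. Let $\chi(t)=(1-t^2)_+^2$. On the ball around $z$ set
$$\psi(x)=\chi\big(4\|x-z\|/d_z^2\big)\,\langle\nu_z,x-z\rangle,$$
and set $\psi=0$ elsewhere. Inside the balls, $\|\nabla\psi\|\le M\sup_{t\ge0}(\chi(t)+t|\chi'(t)|)\le2M$. Suppose $x$ is outside all the balls and $\psi(x')\ne0$, with $x'$ in the ball around $z$. Then $\|x'-x\|\ge d_z/2$, so $|\psi(x')|\le Md_z^2/4\le M\|x'-x\|^2$. Hence $\nabla\psi(x)=0$. The mean value inequality gives the Lipschitz bound. ∎

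**Proposition 9** *Let Assumption 2 hold and let (N) fail. There is an instance with $\mathcal H=\Re^2$ and with $g$ differentiable on which $\|x_k\|\to\infty$ with positive probability.*

*Proof.* Take $D=1$ and $\varphi'(y)=\min\{y_+,1\}$, and let $w$ be a uniform random sign. Starting from $s_0=y_0=0$ and $\xi_0=1$, define
$$\xi_{k+1}=(1-\alpha_k)\xi_k,\qquad y_{k+1}=(1-\beta_k)y_k+\beta_kw_k,\qquad s_{k+1}=s_k+\epsilon\alpha_k\varphi'(y_{k+1}).$$
Each $s_k$ has finitely many possible values, and $\xi_k$ is deterministic and strictly decreasing. So the possible values of the points $(s_k,\xi_k)$ are isolated. Lemma 8 gives $h$ with $h=0$ and $\nabla h=(-1,0)$ at all of them. For this $h$, the recursion above is exactly (18).

The variable $y_{k+1}$ is a weighted sum of independent signs. Its variance satisfies $V_k=(1-\beta_k)^2V_{k-1}+\beta_k^2$, with $V_0=\beta_0^2$. Since $\beta_k$ is nonincreasing, induction gives $V_k\ge\beta_0\beta_k/2$. Also $\mathbf E[y_{k+1}^4]\le3V_k^2$. By the Paley–Zygmund inequality and symmetry, the event $A_k=\{y_{k+1}\ge\sqrt{\beta_0\beta_k/8}\}$ has probability at least $3/32$. The ratios
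$$\sum_{k\le N}\alpha_k\sqrt{\beta_k}\,\mathbf 1_{A_k}\Big/\sum_{k\le N}\alpha_k\sqrt{\beta_k}$$
lie in $[0,1]$ and have mean at least $3/32$. By the reverse Fatou lemma, their upper limit is positive with positive probability. On that event $s_k\to\infty$. ∎

### 4.3 The Separation Condition

In the last example a new coordinate decays in each dyadic window of time. The lag it creates is turned into motion along the line of solutions.

**Proposition 10** *Let Assumption 2 hold and let (S) fail. There is a noiseless instance with $\mathcal H=\Re\times\ell^2$ on which $\|x_k\|\to\infty$.*

*Proof.* For $j\ge0$ let $I_j=\{k:2^j\le t_k<2^{j+1}\}$ and $k_j=\min I_j$. Then $2^j\le t_{k_j}<2^j+1$, so
$$2^j-1\le\sum_{k\in I_j}\alpha_k\le2^j+1.$$
The terms of (S) with $k\in I_j$ add up to at most $2\kappa_{k_j}^2$. Hence $\sum_j\kappa_{k_j}^2=\infty$. We can therefore choose $\xi_0\in\ell^2$, with positive coordinates $\xi_0^j$ and norm at most $1$, such that

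$$\sum_j\kappa_{k_{j+1}}\xi_0^j=\infty. \tag{19}$$

Let $D=\operatorname{diag}(2^{-j-2})$ and $\xi_{k+1}=\xi_k-\alpha_kD\xi_k$. Every coordinate decreases strictly, and $\xi_k\to0$. For $k\le k_{j+1}$,
$$\xi_k^j\ge\big(1-2^{-j-2}(t_k-1)\big)\xi_0^j\ge\xi_0^j/2.$$
So for $j\ge2$, coordinate $j$ drops by at least $\xi_0^j/32$ during each of $I_{j-1}$ and $I_j$. Consequently,
$$\|\xi_{k_j}-\xi_{k_l}\|\ge\max\{\xi_0^j,\xi_0^l\}/32\qquad(2\le j<l).$$
The balls with centers $\xi_{k_j}$ and radii $R_j=\xi_0^j/100$, $j\ge2$, are thus disjoint, and they accumulate only at $0$. With $\chi$ as in Lemma 8, let
$$h_0(\xi)=\sum_{j\ge2}(-1)^jR_j\,\chi\big(\|\xi-\xi_{k_j}\|/R_j\big).$$
This function is $2$-Lipschitz, is differentiable away from $0$, and satisfies $|h_0|\le1/100$.

Starting from $s_0=0$ and $y_0=h_0(\xi_0)$, define
$$e_k=y_k-h_0(\xi_k),\qquad y_{k+1}=y_k-\beta_ke_k,\qquad s_{k+1}=s_k+\epsilon\alpha_k(1-\beta_k)|e_k|.$$
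The points $x_k=(s_k,\xi_k)$ are isolated. By Lemma 8 with $M=3$, there is an $8$-Lipschitz function $h=h_0+\psi$ with
$$h(x_k)=h_0(\xi_k),\qquad\nabla h(x_k)=(-\operatorname{sign}e_k,\,0).$$
Take $w=0$, and let $\varphi'$ be the projection on $[-1,1]$. Since $y_{k+1}-h(x_k)=(1-\beta_k)e_k$, the sequence $(x_k,y_k)$ satisfies (18).

It remains to show that $\sum\alpha_k|e_k|=\infty$. For $k\in I_j$ with $j\ge1$,
$$\|D\xi_k\|\le\sup_{\lambda>0}\lambda e^{-\lambda(t_k-1)}\le\frac1{2^j-1},\qquad\text{so}\qquad|e_{k+1}|\le(1-\beta_k)|e_k|+\beta_k\frac{2\kappa_0}{2^j-1}.$$
We have $|e_k|\le1$ and $\sum_{k\in I_j}\beta_k\ge(2^j-1)/\kappa_0$. Iterating over $I_j$ therefore gives $|e_{k_{j+1}}|=\mathcal O(2^{-j})$. Since $h_0(\xi_{k_j})=(-1)^jR_j$ for $j\ge2$,
$$\sum_{k\in I_j}\alpha_k|e_k|\ge\kappa_{k_{j+1}}\sum_{k\in I_j}\beta_k|e_k|\ge\kappa_{k_{j+1}}|y_{k_{j+1}}-y_{k_j}|\ge\kappa_{k_{j+1}}R_j-\mathcal O(2^{-j}).$$
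By Eq. (19) the sum over $j$ diverges. As $1-\beta_k\ge1-\beta_0>0$, we conclude that $s_k\to\infty$. ∎

### 4.4 The Exact Conditions

**Theorem 11 (Necessary and Sufficient Stepsize Conditions)** *Let the stepsizes satisfy Assumption 2, and let $\Lambda>0$.*

*(a) The iterates of Algorithm 1 converge almost surely to an optimal solution on every finite-dimensional instance if and only if (N) and (R) hold.*

*(b) They converge weakly, almost surely, to an optimal solution on every instance if and only if (N) and (S) hold.*

*Proof.* Sufficiency is given by Theorems 6 and 4. Proposition 9 shows that (N) is necessary in both parts, and Proposition 10 shows that (S) is necessary in (b). Finally, suppose that (N) holds and (R) fails. Then $1/\Lambda\le\kappa_k\le\kappa_0$ for all $k$. Hence $\beta_k\le\Lambda\alpha_k$, $\sum\beta_k=\infty$ and $\sum\alpha_k^2<\infty$, and Proposition 7 applies. ∎

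### Remarks on Stepsizes

The schedules below start from a sufficiently large index.

For $\alpha_k=Ak^{-a}$ and $\beta_k=Bk^{-b}$ with $a,b\in(0,1]$, convergence holds on all finite-dimensional instances exactly when
$$2a+b>2\quad\text{and}\quad\big(a>b,\ \text{ or }\ a=b\text{ and }B>\Lambda A\big).$$
The case $a<b$ lies outside Assumption 2. It is excluded by Propositions 7 and 9, whose proofs do not use the monotonicity of $\kappa_k$. By comparison, condition (2) requires $b>1/2$ and $2a-b>1$. The pair $(3/4,1/2)$ lies on the line $2a+b=2$. With these stepsizes the iterates can diverge, so no analysis could have extended [17, Theorem 5(a)] to them.

For $\alpha_k=k^{-a}$ and $\beta_k=k^{-a}(\log k)^\gamma$, with $2/3<a<1$ and $\gamma\ge0$, the terms of (S) are of order $1/(k\log^{2\gamma}k)$. In Hilbert space, convergence on all instances therefore holds exactly when $\gamma>1/2$.

Condition (S) also matters in $\Re^n$. Suppose it fails, and keep only the first $n-1$ coordinates of $\xi$ in Proposition 10. The constants in Assumption 1 are unchanged and $\|x_0\|\le1$, but $\sup_k\|x_k\|$ tends to infinity with $n$. So the convergence in Theorem 6 then comes with no dimension-free bound on the iterates.

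## 5 Conclusions

We have characterized the monotone stepsizes for which the iterates of the basic SCGD converge on all convex composition problems. Noise imposes the condition $\sum\alpha_k\sqrt{\beta_k}<\infty$. Lag requires the limiting ratio $\beta_k/\alpha_k$ to exceed $L_fC_g$ in finite dimension. In Hilbert space it requires the ratio to diverge, slightly faster than $\sqrt{\log k}$ for the usual polynomial schedules.

These are worst-case statements about the iterates, and they give no convergence rates. The examples for (N) and (S) are built for a given schedule and initial point, and their inner Jacobians are not Lipschitz. We do not know the exact conditions when $g$ has a Lipschitz Jacobian, or for the extrapolated SCGD of [17].
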